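\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\bs}{\boldsymbol}
\newcommand{\one}{\mathbf 1}

\title{Nash Equilibria in CES Fisher Markets:\\ A Threshold at Elasticity Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the Fisher market game, each buyer reports a utility function and receives her equilibrium bundle in the reported market.
Pure Nash equilibria (NE) are known to exist for linear, Cobb--Douglas and Leontief utilities, which are three isolated members of
the CES family. We settle the rest of the family. Let the true and the reported utilities be CES, with positive weights and a common
elasticity of substitution $\sigma\in(0,\infty)$. We show that every such market has a pure NE if and only if $\sigma\le2$.
For $\sigma\le2$, and for two buyers at any $\sigma$, pure NE exist and are exactly the solutions of an explicit system of
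equations. The complexity of manipulation changes at the same point. For fixed rational $\sigma$, a buyer's best-response payoff can
be computed to any precision in polynomial time if $\sigma\le2$, and is NP-hard to approximate within some constant factor if
$\sigma>2$. Finally, in the original linear game, where zero weights are allowed, it is coNP-hard to recognize a NE.
\end{abstract}

\section{Introduction}\label{intro}
A Fisher market sells divisible goods to buyers with fixed budgets, at prices that equate demand and supply. These prices are
computed from the utility functions that the buyers declare. A buyer who is large enough to move prices may therefore want to
declare a false one. Adsul, Babu, Garg, Mehta and Sohoni \cite{adsul} modelled this as the {\em Fisher market game} and studied it
for linear utilities. We study it for the family of utilities with constant elasticity of substitution (CES).

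There is a set $\mathcal B$ of $m\ge2$ buyers and a set $\mathcal G$ of $n$ goods, each in unit supply. Buyer $i$ has money $m_i>0$.
Fix an elasticity $\sigma\in(0,\infty)$, and put $\tau=\sigma-1$ and $\rho=\tau/\sigma$. A tuple of weights
$\bs a=\langle a_1,\dots,a_n\rangle$ defines the utility function
\[
U_{\bs a}(\bs x)=\Big(\sum_j a_j^{1/\sigma}x_j^{\rho}\Big)^{1/\rho}.
\]
For $\sigma=1$ this is read as the Cobb--Douglas function $\prod_jx_j^{a_j}$, with $\sum_ja_j=1$. Leontief and linear utilities are
the limiting cases $\sigma\to0$ and $\sigma\to\infty$ of the family. The true tuple of buyer $i$ is $\bs u_i$.

\begin{example}\label{eg1}
Let $\sigma=2$, $m_1=m_2=\frac12$, $\bs u_1=\langle\frac45,\frac15\rangle$ and $\bs u_2=\langle\frac15,\frac45\rangle$. Under truthful
reports the prices are $\langle\frac12,\frac12\rangle$, and buyer $1$ receives $\langle\frac45,\frac15\rangle$, which is worth $1$ to
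her. If she reports $\langle29,39\rangle$, the prices become $\langle\frac25,\frac35\rangle$. She then receives
$\langle\frac{29}{44},\frac{13}{33}\rangle$, which is worth about $1.014$.
\end{example}

So truthful reporting is not stable. Is any profile of reports stable? If so, can the stable profiles be described, and can a buyer
work out how much she stands to gain by lying?

\medskip
\noindent{\bf Related work.} Adsul et al.\ \cite{adsul} showed that the linear game always has a pure NE, in which all buyers make
the same report. They characterized the symmetric NE, and all the NE of two-buyer markets. They left two technical questions: to
characterize the NE for any number of buyers, and to treat more general utilities. Mehta and Sohoni \cite{ms} carried the analysis of
symmetric NE over to exchange markets. The closest result to ours is due to Br\^anzei et al.\ \cite{branzei}, who established the
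existence of pure NE for linear, Leontief and Cobb--Douglas utilities. To our knowledge, existence was not settled for any other
elasticity, and no hardness result was known for best responses. Cobb--Douglas reports are just spending shares, so the case
$\sigma=1$ is a trading post game \cite{ssg,flz}. Other work bounds the gain from lying \cite{chen} and the loss of welfare at
equilibrium \cite{branzei,bgm,ct}.

Several of our tools have precedents. The view of a manipulator as choosing a point on the offer curve of the other agents goes back
to Hurwicz \cite{hurwicz}. Codenotti et al.\ \cite{code} used powers of prices as variables to convexify the (non-strategic)
equilibrium problem for CES exchange economies. That problem has a threshold of its own, at $\sigma=\frac12$ \cite{code,cpy}. Roberts
and Sonnenschein \cite{rs} showed that non-concave profits can destroy equilibrium under imperfect competition. Roberts and
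Postlewaite \cite{rp} showed that the gain from lying vanishes under replication.

\medskip
\noindent{\bf Our contributions.} The game changes character at $\sigma=2$, that is, at $\rho=\frac12$. Let all true and reported
tuples be positive, and let $\sigma$ be common to all buyers.
\begin{itemize}
\item If $\sigma\le2$, every market has a pure NE (Theorem \ref{exist}), and the pure NE are exactly the solutions of $mn$ explicit
equations (Theorem \ref{char}). The same holds for every $\sigma$ when there are two buyers.
\item For every $\sigma\in(2,\infty)$, some market has no pure NE (Theorem \ref{none}).
\item Let $\sigma$ be a fixed rational. The best-response payoff can be computed to any precision in polynomial time if $\sigma\le2$
(Proposition \ref{algo}). It is NP-hard to approximate within a constant factor depending on $\sigma$ if $\sigma>2$
(Theorem \ref{hard}).
\end{itemize}
Thus the existence theorem of \cite{adsul} for linear utilities is isolated: it fails at every large finite elasticity. For the
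linear game itself, with zero weights allowed, we show that recognizing a NE is coNP-hard (Theorem \ref{linear}). Unless
$\mathrm P=\mathrm{NP}$, the general characterization sought in \cite{adsul} cannot be one that is checkable in polynomial time.

Section \ref{game} recasts a buyer's choice of report as a choice of prices. Section \ref{low} shows that this choice is a convex
problem for $\sigma\le2$. Section \ref{high} builds a chain of goods in which every link adds $2-\sigma$ to a second derivative, and
derives both negative results from it. Section \ref{lin} treats linear utilities.

\section{The Fisher Market Game}\label{game}
At prices $\bs p>0$, a buyer $k$ who reports $\bs s_k$ demands
\begin{equation}\label{demand}
D_{kj}(\bs p)=\frac{m_k\,s_{kj}\,p_j^{-\sigma}}{\sum_l s_{kl}\,p_l^{-\tau}}
\end{equation}
units of good $j$. We use the following standard consequence of Eisenberg's convex program \cite{eisenberg}. If every good has
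positive weight in some report, then for every positive supply vector exactly one positive price vector clears the market.

Scaling a tuple does not change the preferences it describes, and scaling all budgets only scales the prices. So, unless we say
otherwise, tuples sum to $1$ and $\sum_im_i=1$. Inequalities between vectors are coordinatewise, and $\one$ is the all-ones vector.

In the {\em Fisher market game} the true tuples $\bs u_i$ are positive, and each buyer $i$ chooses a positive tuple $\bs s_i$. If
$\bs x_i$ is her bundle at the market clearing prices of the profile $S=(\bs s_1,\dots,\bs s_m)$, her payoff is $U_{\bs u_i}(\bs x_i)$.
Her {\em best-response payoff} is the supremum of this quantity over $\bs s_i$. As in \cite{adsul}, $S$ is a {\em Nash equilibrium
strategy profile (NESP)} if every buyer receives her best-response payoff. Tuples with zero entries appear only in auxiliary markets
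in Section \ref{high}, and in Section \ref{lin}.

Fix a buyer $i$ and the reports of the others, whom we call her {\em rivals}. Let $\bs D(\bs p)$ be their total demand.

\begin{lemma}\label{prices}
Suppose that every good has positive weight in the report of some rival.
\begin{itemize}
\item[(i)] With positive reports, buyer $i$ can induce exactly those $\bs p>0$ for which $\sum_jp_j=1$ and $\bs D(\bs p)<\one$. With
non-negative reports, the last condition becomes $\bs D(\bs p)\le\one$. Her bundle is $\bs x=\one-\bs D(\bs p)$, and her report is
given by $s_{ij}\propto x_jp_j^\sigma$.
\item[(ii)] If $\sum_jp_j\le1$ and $\bs D(\bs p)\le\one$, then $D_{kj}(\bs p)\ge(m_k/n)^{1+\sigma}s_{kj}\,p_j^{-\sigma}$ for every
rival $k$ and every good $j$.
\item[(iii)] She can obtain the bundle $m_i\one$.
\item[(iv)] If $\sigma\ge1$, a change in her report changes each price by at most $m_i$.
\end{itemize}
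\end{lemma}
\begin{proof}
(i) The conditions are clearly necessary. If they hold, then $\bs p\cdot\bs x=m_i$. By (\ref{demand}), she demands $\bs x$ at
$\bs p$ exactly when $s_{ij}\propto x_jp_j^\sigma$.

(ii) Rival $k$ spends at least $m_k/n$ on some good $l$. Both $p_l$ and $D_{kl}$ are at most $1$, so both are at least $m_k/n$. Now use
$D_{kj}=D_{kl}(s_{kj}/s_{kl})(p_l/p_j)^\sigma$.

(iii) The prices at which the rivals demand $(1-m_i)\one$ sum to $1$.

(iv) We argue as in \cite[Lemma 3.4]{bgm}. Let $J$ be the set of goods whose price rises. Since $\tau\ge0$, no rival spends more on
$J$ than before. So the total price of $J$ rises by at most $m_i$. Falling prices are handled by exchanging the two reports. \qed
\end{proof}

By (ii), the prices that she can induce lie in a compact subset of $(0,\infty)^n$. As clearing prices are unique, they depend
continuously on her non-negative report. Hence her best-response payoff equals her maximum payoff over non-negative reports.

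\section{Elasticity at Most Two: A Characterization}\label{low}
By Lemma \ref{prices}, buyer $i$ faces the program
\begin{equation}\label{prog}
\mbox{maximize }\ U_{\bs u_i}(\one-\bs D(\bs p))\quad\mbox{subject to}\quad\bs p>0,\ \ \sum_jp_j\le1,\ \ \bs D(\bs p)\le\one .
\end{equation}
Scaling all prices up reduces $\bs D$, so $\sum_jp_j=1$ at an optimum. In this section all reports are positive.

\subsection{Convexity of the Best-Response Problem}
\begin{lemma}\label{convex}
Let $\sigma\le2$ or $m=2$. There is a diffeomorphism $\bs p\mapsto\bs q$ of $(0,\infty)^n$ such that $\sum_jp_j$ and all the $D_j$ are
convex functions of $\bs q$. Hence (\ref{prog}) is a convex program in $\bs q$.
\end{lemma}
\begin{proof}
If $\sigma\le1$, take $\bs q=\bs p$. The denominator of (\ref{demand}) is concave, so $\log D_{kj}$ is convex.

If $1<\sigma\le2$, take $q_j=p_j^{-\tau}$. Then $p_j=q_j^{-1/\tau}$ is convex, and
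\[
D_{kj}=m_ks_{kj}\,\frac{\big(q_j^{\sigma/(2\tau)}\big)^2}{\bs s_k\cdot\bs q}.
\]
The function $y^2/w$ is jointly convex for $y,w>0$ and increasing in $y$. The power $q_j^{\sigma/(2\tau)}$ is convex because
$\sigma\ge2\tau$. So $D_{kj}$ is convex.

If $\sigma>2$ and $k$ is the only rival, take $\bs q=\bs D(\bs p)$. The inverse map is
\[
p_j=m_k\,s_{kj}^{1/\sigma}q_j^{-1/\sigma}\Big/\sum_ls_{kl}^{1/\sigma}q_l^\rho .
\]
Its denominator is concave, so $\log p_j$ is convex.

The last claim follows because $U_{\bs u_i}$ is concave and non-decreasing. \qed
\end{proof}

Let $K$ be the set of bundles $\bs x$ with $0\le\bs x\le\one-\bs D(\bs p)$ for some $\bs p$ feasible in (\ref{prog}).

\begin{lemma}\label{unique}
Let $\sigma\le2$ or $m=2$. Then $K$ is convex, and buyer $i$ has a unique best response. It is positive and depends continuously on
the reports of her rivals.
\end{lemma}
\begin{proof}
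The set $K$ is convex by Lemma \ref{convex}. It is compact and contains $m_i\one$ by Lemma \ref{prices}. Let $\bs x$ maximize
$U_{\bs u_i}$ on $K$. We claim that $\bs x>0$. If $\sigma\le1$, a bundle with a zero coordinate is worthless. If $\sigma>1$ and
$x_j=0$, a step of length $\epsilon$ towards $m_i\one$ gains order $\epsilon^\rho$ and loses only $O(\epsilon)$.

On positive bundles, $U_{\bs u_i}$ is strictly increasing and is an increasing transform of a strictly concave function. So $\bs x$
is unique, and it equals $\one-\bs D(\bs p)$ for every optimal $\bs p$. Such a $\bs p$ clears the rivals' market with supply
$\one-\bs x$, so it is unique too. Lemma \ref{prices}(i) now determines the report.

Let the rivals' reports converge to positive limits, and let $\bs p^*$ be optimal for the limits. The optimal prices along the sequence
stay in a compact set, by Lemma \ref{prices}(ii). As $\bs D(\bs p^*)<\one$, the point $\bs p^*$ is eventually feasible. So every limit
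point of the optimal prices is optimal, and equals $\bs p^*$. \qed
\end{proof}

\begin{proposition}\label{algo}
For fixed rational $\sigma\le2$, the best-response payoff can be computed within a factor $1+\delta$ in time polynomial in the input
size and $\log(1/\delta)$.
\end{proposition}
\begin{proof}
Assume $\delta<1$. Let $\bs p^0$ be the prices that give her $m_i\one$. Tighten the last constraint of (\ref{prog}) to
$\bs D\le(1-\delta m_i/4)\one$. This retains a fraction $1-\delta/4$ of the optimum, as one sees by mixing the optimal point with
$\bs p^0$ in the coordinates $\bs q$. Write poly for a polynomial in the input size and $\log(1/\delta)$. By Lemma \ref{prices}(ii),
the feasible $\bs q$ lie in $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]^n$. The constraints on this box, and the objective on the feasible
set, have gradients bounded by $2^{\mathrm{poly}}$. All of these can be evaluated to any precision in polynomial time. The point
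$(1-m_i/2)\bs p^0$ satisfies the constraints on $\sum_jp_j$ and $\bs D$ with slack at least $m_i/4$, so the feasible set contains a ball
of radius $2^{-\mathrm{poly}}$. The optimum is at least $2^{-\mathrm{poly}}$. The ellipsoid method \cite{gls} therefore applies. \qed
\end{proof}

\subsection{The Equilibrium Equations}
\begin{theorem}\label{char}
Let $\sigma\le2$ or $m=2$. Let $\bs p$ and $[x_{ij}]$ be the prices and the allocation of a profile $S$, and put
$g_{ij}=(u_{ij}/x_{ij})^{1/\sigma}$. Then $\bs s_i$ is a best response iff
\begin{equation}\label{foc}
\sigma\,g_{ij}\,(1-x_{ij})=p_j\sum_{k\ne i}(\bs g_i\cdot\bs x_k)\Big(1+\tau\,\frac{x_{kj}}{m_k}\Big)\qquad\forall j\in\mathcal G .
\end{equation}
In particular, $S$ is a NESP iff (\ref{foc}) holds for every $i\in\mathcal B$.
\end{theorem}
\begin{proof}
The gradient of $U_{\bs u_i}$ at $\bs x_i$ is a positive multiple of $\bs g_i$. Differentiating (\ref{demand}) gives
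\[
p_j\frac{\partial D_{kl}}{\partial p_j}=-\sigma x_{kl}\,[j=l]+\tau\,x_{kl}\,\frac{p_jx_{kj}}{m_k}.
\]
The constraints $\bs D\le\one$ are slack at $\bs p$. So $\bs p$ is a stationary point of the objective on the hyperplane $\sum_jp_j=1$
iff, for some $\lambda$,
\[
\sigma g_{ij}(1-x_{ij})-\tau p_j\sum_{k\ne i}\frac{x_{kj}}{m_k}\,(\bs g_i\cdot\bs x_k)=\lambda p_j\qquad\forall j\in\mathcal G .
\]
Summing over $j$ gives $\lambda=\sum_{k\ne i}\bs g_i\cdot\bs x_k$. Hence stationarity is the same as (\ref{foc}), which is therefore
necessary. As $\lambda>0$, it also gives the KKT conditions of (\ref{prog}). These are preserved by the change of variables in Lemma
\ref{convex}, and they are sufficient in a convex program. \qed
\end{proof}

\begin{example}\label{eg2}
Let $\sigma=2$, $m_1=m_2=\frac12$, $\bs u_1=\langle200,49\rangle$ and $\bs u_2=\langle49,200\rangle$. The profile
$(\langle2,1\rangle,\langle1,2\rangle)$ gives $\bs p=\langle\frac12,\frac12\rangle$, $\bs x_1=\langle\frac23,\frac13\rangle$ and
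$\bs g_1=\sqrt3\,\langle10,7\rangle$. For buyer $1$, both sides of (\ref{foc}) equal $\sqrt3\,\langle\frac{20}3,\frac{28}3\rangle$. By
symmetry, the profile is a NESP.
\end{example}

\subsection{Existence}
The strategy sets are not compact, and the buyers might drive their weights on some good towards zero. Equation (\ref{foc}) rules this
out.

\begin{theorem}\label{exist}
If $\sigma\le2$ or $m=2$, every market with positive tuples has a NESP.
\end{theorem}
\begin{proof}
Below, $c$ and $C$ denote positive constants that depend on the market but not on the reports. Let buyer $i$ play her best response.
Let $\bs p$ be the resulting prices, and write $\bs x=\bs x_i$ and $\bs g=\bs g_i$.

The bundle $\bs x$ is optimal in the convex set $K$, which contains $m_i\one$. Therefore
\[
m_i\,\bs g\cdot\one\le\bs g\cdot\bs x=\sum_ju_{ij}^{1/\sigma}x_j^\rho\le C.
\]
The last step uses $x_j\le1$ if $\rho\ge0$, and $U_{\bs u_i}(\bs x)\ge U_{\bs u_i}(m_i\one)$ if $\rho<0$. The right side of
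(\ref{foc}) is at most $p_j(\bs g\cdot\one)(1+|\tau|/\min_km_k)$. So
\[
(1-x_j)\,x_j^{-1/\sigma}\le Cp_j .
\]
Since $p_j\le1$ and $x_j\le1$, this gives both $x_j\ge c$ and $1-x_j\le Cp_j$.

Now suppose that every entry of every rival's report is at least $\epsilon$. By Lemma \ref{prices}(ii),
$c\,\epsilon\,p_j^{-\sigma}\le1-x_j\le Cp_j$, and so $p_j\ge c\,\epsilon^{1/(1+\sigma)}$. The best response then satisfies
\[
s_{ij}\ge x_jp_j^\sigma/n\ge c\,\epsilon^{\sigma/(1+\sigma)},
\]
which is at least $\epsilon$ when $\epsilon$ is small. Thus the best-response map sends the compact convex set of profiles with all
entries at least $\epsilon$ into itself. It is continuous by Lemma \ref{unique}, and Brouwer's theorem gives a fixed point. \qed
\end{proof}

\section{Elasticity above Two}\label{high}
Throughout this section $2<\sigma<\infty$, so $\tau>1$. Consider a large buyer who takes nearly all of certain goods. By raising their
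prices she pays more, but she leaves less to her rivals. We first write down an idealized loss function for her, and show that it has
separated minima. We then realize such functions in markets.

\subsection{A Chain with Separated Optima}\label{chain}
Put $\gamma=1/(\sigma\tau)\in(0,1)$. For $\bs z\in(0,\infty)^N$, and with $z_{N+1}=1$, let
\[
G(\bs z)=\sum_{j=1}^Nc_jz_j+\sum_{j=1}^NT_j(\bs z),\qquad
T_j(\bs z)=\frac{W_j\,z_j^{-\sigma}}{\gamma z_{j+1}^{-\tau}+1-\gamma}.
\]
Here $c_jz_j$ is the price of good $j$. The term $T_j$ is the value of good $j$ lost to a rival who spends mostly on good $j+1$ and on
an outside good.

If $\bs c,\bs W>0$, the sublevel sets of $G$ are compact, locally uniformly in $\bs W$. Indeed, the linear terms bound $\bs z$ from
above, and then $T_N,\dots,T_1$ bound $z_N,\dots,z_1$ from below in turn. Let $G^*$ be the minimum of $G$, let $\Omega$ be the compact
set of minimizers, and let $Z=\{z_1\ |\ \bs z\in\Omega\}$.

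\begin{lemma}\label{gadget}
There are $N\ge2$ and $\bs c,\bs W>0$ with the following properties.
\begin{itemize}
\item[(i)] $Z$ contains two points $A<B$ and no point between them.
\item[(ii)] On $\Omega$ we have $z_2^{-\tau}=y(z_1)$, where $y$ is smooth, positive and strictly decreasing on $[\min Z,\max Z]$.
\end{itemize}
\end{lemma}
\begin{proof}
With $T_0=0$, the point $\bs z$ is critical for $G$ iff
\begin{equation}\label{crit}
\sigma T_j=c_jz_j+\tau\,\frac{\gamma z_j^{-\tau}}{\gamma z_j^{-\tau}+1-\gamma}\,T_{j-1}\qquad(1\le j\le N).
\end{equation}

{\em Step 1: a critical point that is not a minimum.} First take $\bs c=(\sigma,0,\dots,0)$ and $W_j=\sigma^{-2(j-1)}$. As
$\tau\gamma=1/\sigma$, the point $\bs z=\one$ satisfies (\ref{crit}). Move along $z_j=e^{\epsilon d_j}$, where $d_j=\sigma^{j-1}$ for
$j\le N$. For $j<N$, the derivatives at $\epsilon=0$ are
\begin{align*}
(\log T_j)'&=-\sigma d_j+\tau\gamma d_{j+1}=-\tau d_j,\\
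(\log T_j)''&=-\tau^2\gamma(1-\gamma)d_{j+1}^2=-(\sigma\tau-1)d_j^2 .
\end{align*}
Since $W_jd_j^2=1$, we get $T_j''=\tau^2-\sigma\tau+1=2-\sigma$. Also $T_N''=\sigma^2$, and the linear term contributes $\sigma$. Thus
\[
G''=\sigma+\sigma^2-(N-1)(\sigma-2).
\]
Fix $N$ so that this is negative. Now make $c_2,\dots,c_N$ positive and small, and adjust $\bs W$ by (\ref{crit}) so that $\one$ stays
critical. By continuity, $\one$ is still not a minimum. We keep this $\bs c$ from now on.

{\em Step 2: two minimizers.} By (\ref{crit}), each $\bs z$ is critical for exactly one vector $\bs W=\bs w(\bs z)$. This vector is
positive and continuous in $\bs z$. Suppose that $G$ had a unique minimizer $\bs\zeta(\bs W)$ for every $\bs W>0$. Then $\bs\zeta$ is
continuous. It is injective, because $\bs w(\bs\zeta(\bs W))=\bs W$. By invariance of domain its image is open. The image equals
$\{\bs z\ |\ \bs\zeta(\bs w(\bs z))=\bs z\}$, so it is also closed in $(0,\infty)^N$. Hence it is all of $(0,\infty)^N$, and $\one$ is a
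minimizer for $\bs w(\one)$. This contradicts Step 1. Fix a $\bs W$ with at least two minimizers.

{\em Step 3: a gap.} Given $z_1,\dots,z_j$, equation (\ref{crit}) determines $T_j$, and $T_j$ determines $z_{j+1}$. This recursion
defines $z_2,\dots,z_{N+1}$ as analytic functions of $z_1$ on an open set $O\supseteq Z$. The critical points correspond to those
$z_1\in O$ for which it ends with $z_{N+1}=1$. In particular, $Z$ has at least two points.

Suppose that $Z$ is an interval. By analyticity, $z_{N+1}=1$ on the whole component of $O$ that contains $Z$. This open interval then
parametrizes a curve of critical points, along which $G$ is constant. So it is contained in $Z$, which is impossible as $Z$ is compact.
This proves (i).

For (ii), equation (\ref{crit}) with $j=1$ gives $\gamma\,y(z_1)=\sigma W_1c_1^{-1}z_1^{-\sigma-1}-(1-\gamma)$. This function is
strictly decreasing, and it is positive at $\max Z$. \qed
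\end{proof}

We fix these parameters for the rest of the section. A real rival must spend something on good $j$ itself. So let $G_\nu$ be obtained
from $G$ by adding $\nu z_j^{-\tau}$ to the denominator of each $T_j$. For every $\xi>0$, all sufficiently small $\nu>0$ satisfy
\begin{equation}\label{nu}
\min\{G,\,G^*+1\}-\xi\ \le\ G_\nu\ \le\ G .
\end{equation}
Indeed, for $\nu\le1$ the set $\{G_\nu\le G^*+1\}$ lies in $\{G_1\le G^*+1\}$. The latter is compact, by the argument used for $G$, and
on it $G_\nu\to G$ uniformly.

We will single out $A$ and $B$ within $Z$ by means of the function
\[
\phi(z)=\frac1z+\frac z{AB}.
\]
It satisfies $\phi(A)=\phi(B)$. Moreover, $\phi'<0$ on $(0,A]$ and $\phi'>0$ on $[B,\infty)$.

\subsection{From Loss Functions to Markets}
\begin{definition}
A {\bf\em layered loss} on goods $1,\dots,n$ is a function
\[
L(\bs z)=\sum_{j=1}^nc_jz_j+\sum_k\frac{W_k\,z_{j(k)}^{-\sigma}}{a_{k0}+\sum_{j=1}^na_{kj}z_j^{-\tau}},
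\]
with $c_j,W_k,a_{k,j(k)}>0$ and all $a_{kj}\ge0$, together with a level $\ell(j)\in\{1,\dots,N\}$ for each good. Every good must be the
target $j(k)$ of some term $k$. If $j\notin\{0,j(k)\}$ and $a_{kj}>0$, we require $\ell(j)>\ell(j(k))$. The loss is
{\bf\em $C$-bounded} if its non-zero coefficients lie in $[1/C,C]$ and each of the goods $1,\dots,n$ occurs in at most $C$ terms.
\end{definition}

For example, $G_\nu$ is a layered loss with $\ell(j)=j$. Given $L$ and a small $\kappa>0$, put
\[
M=c_0=n/\kappa,\qquad V_0=2^\rho M,\qquad V_j=\kappa^{\ell(j)-N-1}\quad(1\le j\le n).
\]
The market $\mathcal M(L,\kappa)$ has goods $0,\dots,n$, total money $M$, and the following buyers. A {\em passive} buyer always
reports her true tuple.
\begin{itemize}
\item For each term $k$, there is a passive buyer with money $W_kc_{j(k)}/(a_{k,j(k)}V_{j(k)})$ and tuple $(a_{kj}c_j^\tau)_{j=0}^n$.
\item There is a passive buyer with money $M/2$ who values only good $0$.
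\item The {\em large buyer} has the remaining money and the tuple $(V_j^\sigma)_{j=0}^n$. She may make any non-negative report.
\end{itemize}
We write prices as $p_j=c_jz_j$, so that $\bs z=(z_1,\dots,z_n)$ determines $z_0$. The payoff of the large buyer is
$(\rho\,\Phi(\bs x))^{1/\rho}$, where $\Phi(\bs x)=\sum_jV_jx_j^\rho/\rho$. So she minimizes
\[
\Lambda=\Phi(\tfrac12,1,\dots,1)-\Phi(\bs x).
\]

\begin{lemma}\label{real}
Let $L$ be $C$-bounded and let $\kappa$ be small in terms of $\sigma$ and $C$. The implied constants below depend only on $\sigma$ and $C$.
\begin{itemize}
\item[(i)] The large buyer can induce every $\bs z\in[1/C,C]^n$, and then $\Lambda\le L(\bs z)+O(\kappa n)$.
\item[(ii)] If her best response induces $\bs z$, then $\Lambda\ge L(\bs z)-O(\kappa n)$.
\end{itemize}
Both statements remain true after either of the following changes.
\begin{itemize}
\item[(a)] At the prices concerned, the rivals' demand for each good is changed by at most $\kappa^{N+1}$.
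\item[(b)] A sum $O(\kappa)$ of the total money is spent on one further good, which the large buyer neither values nor buys. The
rivals' demand for good $1$ is raised by $e(\bs z)/V_1$, where $0\le e(\bs z)\le1/z_1$, and $L$ is replaced by $L+e$.
\end{itemize}
\end{lemma}

The next lemma removes passive buyers and zero weights.

\begin{lemma}\label{repl}
Consider a market with non-negative tuples in which every good has positive weight for some passive buyer. Suppose that the game among
the other buyers, with non-negative reports, has no pure NE. Then some market with positive tuples, in which all buyers are strategic,
has no NESP.
\end{lemma}

Both lemmas are proved in Appendix \ref{proofs}. The first is a linearization. For the second, we split each passive buyer into many
copies and show that the copies are nearly truthful at any NESP.

\subsection{A Market without Nash Equilibria}
We add a small strategic buyer. Her best report at $z_1=A$ will make the large buyer prefer $B$, and her best report at $z_1=B$ will
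make the large buyer prefer $A$.

\begin{theorem}\label{none}
For every $\sigma\in(2,\infty)$, there is a market with positive tuples that has no NESP.
\end{theorem}
\begin{proof}
{\em Step 1: the market.} The constants $\theta,\alpha>0$ will be fixed in Step 2. Let $\eta>0$ be small. Choose $\nu$ so that
(\ref{nu}) holds with $\xi=\eta^2$. Let $L=G_\nu+\eta\alpha z_1$, and let $c=c_1+\eta\alpha$ be its coefficient of $z_1$. Choose $C$ so
that $L$ is $C$-bounded and $\Omega\subseteq[1/C,C]^N$. Then choose $\kappa$ so that the errors in Lemma \ref{real} are at most $\eta^2$.

Add to $\mathcal M(L,\kappa)$ a good $h$ and two buyers. Each has money $\mu=\eta c/V_1$, taken from the large buyer. One of them is
passive and values only $h$. The other is the strategic {\em small buyer}. She has weight $(c/\mu)^\tau$ on good $1$, weight $\theta$ on
$h$, and no other weight. By Lemma \ref{repl}, it suffices to show that for some $\eta$ the game between the large and the small buyer
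has no pure NE.

A best-responding buyer does not buy a good that she does not value. Otherwise she could lower its price slightly and then scale all
prices up to restore their sum. By (\ref{demand}), this would reduce her rivals' demand for every other good. So at a NE the large buyer
puts no weight on $h$, and the report of the small buyer is a pair $(s_1,s_h)$.

For such reports, let $F$ be the fraction of her money that the small buyer spends on $h$. Then $p_h=\mu(1+F)$. Put
$t=(s_h/s_1)(c/\mu)^\tau\in[0,\infty]$. By (\ref{demand}),
\[
\psi(F)=t\,z_1^\tau,\qquad\mbox{where }\ \psi(F)=\frac{F(1+F)^\tau}{1-F}.
\]
The function $\psi$ is an increasing bijection from $[0,1]$ to $[0,\infty]$, with $\psi'(0)=1$. Her demand for good $1$ is
$\eta H(z_1,t)/V_1$, where
\[
H(z,t)=\frac{1-\psi^{-1}(t z^\tau)}{z}.
\]
Her payoff, raised to the power $\rho$, is
\begin{equation}\label{small}
\Big(\frac{1-F}{z_1}\Big)^\rho+\theta^{1/\sigma}\Big(\frac F{1+F}\Big)^\rho .
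\end{equation}

{\em Step 2: the choice of $\theta$ and $\alpha$.} For fixed $z_1=z$, expression (\ref{small}) is strictly concave in $F$. Its maximizer
$F(z)$ solves $F(1+F)^{2\sigma-1}/(1-F)=\theta z^\tau$, so it is strictly increasing in $z$. The corresponding report is
\[
t(z)=\psi(F(z))\,z^{-\tau}=\theta\,(1+F(z))^{-\sigma}.
\]
It lies in $(0,\theta)$ and is strictly decreasing in $z$.

Let $\Delta(t)=H(B,t)-H(A,t)$. Then $\Delta'(0)=A^{\tau-1}-B^{\tau-1}<0$, because $\tau>1$. So $\Delta(t(A))<\Delta(t(B))$ for small
$\theta$, and we can choose $\alpha$ with
\begin{equation}\label{alpha}
\Delta(t(A))<-\alpha(B-A)<\Delta(t(B)).
\end{equation}
Put $f(z,t)=H(z,t)+\alpha z$. As $\theta\to0$, we have $\alpha\to1/(AB)$, and $f(\cdot,t)\to\phi$ in $C^1[\min Z,\max Z]$ uniformly in
$t\le\theta$. Fix $\theta$ so small that $\alpha>0$ and that, for $t\le\theta$, the function $f(\cdot,t)$ is strictly decreasing on
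$[\min Z,A]$ and strictly increasing on $[B,\max Z]$. Then
\begin{equation}\label{nofix}
\mbox{no $z\in Z$ minimizes $f(\cdot,t(z))$ over $Z$.}
\end{equation}
For $z\notin\{A,B\}$ this follows from the monotonicity, and for $z\in\{A,B\}$ from (\ref{alpha}).

{\em Step 3: the limit $\eta\to0$.} Suppose that for every small $\eta$ there is a NE, with prices $\bs z^\eta$ and report $t^\eta$. Apply
Lemma \ref{real} with change (b), taking $e=\eta H(z_1,t^\eta)$. Together with (\ref{nu}), it shows that for every $z'\in Z$,
\[
\min\{G(\bs z^\eta),G^*+1\}+\eta f(z_1^\eta,t^\eta)\ \le\ G^*+\eta f(z',t^\eta)+3\eta^2 .
\]
Since $f\ge0$, it follows that $G(\bs z^\eta)\to G^*$. Along a subsequence, $z_1^\eta\to z\in Z$ and $t^\eta\to t\in[0,\infty]$.
Subtract $G^*$, divide by $\eta$ and pass to the limit. We find that $z$ minimizes $f(\cdot,t)$ over $Z$.

If the small buyer switches to another report $t'$, then $z_1$ changes by at most $\mu/c\le\eta$, by Lemma \ref{prices}(iv). No such
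switch is profitable. So in the limit $\psi^{-1}(tz^\tau)$ maximizes (\ref{small}) for $z_1=z$, which means that $t=t(z)$. This
contradicts (\ref{nofix}). \qed
\end{proof}

\subsection{Hardness of Manipulation}
We use the theorem of Berman and Karpinski \cite{bk} in the following form. For some constant $\epsilon_0>0$, it is NP-hard to estimate
the maximum cut of a cubic graph on $r$ vertices within an additive error $\epsilon_0r$.

\begin{theorem}\label{hard}
For every rational $\sigma>2$ there is $\delta_\sigma>0$ such that it is NP-hard to approximate the best-response payoff within a
factor $1+\delta_\sigma$, in markets with positive tuples and positive reports.
\end{theorem}
\begin{proof}
Let a cubic graph have $r$ vertices, edge set $E$ and maximum cut $\mathrm{MC}$. Take one copy $\bs z^v$ of the chain for each vertex
$v$, and put
\begin{align*}
L&=\sum_vG_\nu(\bs z^v)+\eta\sum_{vw\in E}I(\bs z^v,\bs z^w),\\
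I(\bs z,\bar{\bs z})&=\frac{z_1^{-\sigma}}{z_1^{-\tau}+\beta\bar z_2^{-\tau}}
+\frac{\bar z_1^{-\sigma}}{\bar z_1^{-\tau}+\beta z_2^{-\tau}}+\alpha(z_1+\bar z_1).
\end{align*}
The positive constants $\beta,\alpha,\eta,\nu$ are chosen below and depend only on $\sigma$. So $L$ is a layered loss on $n=Nr$ goods,
and it is $C$-bounded for a constant $C$.

{\em Step 1: the interaction on $\Omega$.} By Lemma \ref{gadget}(ii), on $\Omega\times\Omega$ we have $I=J(z_1,\bar z_1)$, where
\[
J(z,\bar z)=\frac1{z\,(1+\beta z^\tau y(\bar z))}+\frac1{\bar z\,(1+\beta\bar z^\tau y(z))}+\alpha(z+\bar z).
\]
Choose $\alpha$ so that $J(A,A)=J(B,B)$, and call this value $J_0$. As $\beta\to0$, we have $\alpha\to1/(AB)$, and
$J(z,\bar z)\to\phi(z)+\phi(\bar z)$ in $C^1$ on $[\min Z,\max Z]^2$. So for small $\beta$, the value of $J$ does not increase when an
argument below $A$ is moved to $A$, or an argument above $B$ is moved to $B$. Expanding in $\beta$ gives
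\[
\omega:=J_0-J(A,B)=\beta\,(B^{\tau-1}-A^{\tau-1})\,(y(A)-y(B))+O(\beta^2).
\]
Fix $\beta$ small enough that these statements hold and $\alpha,\omega>0$. Label each vertex $A$ or $B$. An edge then costs $J_0-\omega$ if
it is cut, and $J_0$ otherwise. Hence some point of $\Omega^r$ has $L\le L^*$, where
\[
L^*=rG^*+\eta\,(|E|J_0-\omega\,\mathrm{MC}).
\]

{\em Step 2: all other points.} Let $\xi=\omega\epsilon_0/8$. Choose an open neighbourhood $\Omega'$ of $\Omega$ such that, on
$\Omega'\times\Omega'$, moving both arguments to nearest points of $\Omega$ changes $I$ by at most $\xi$. There is $b\in(0,1]$ with
$G\ge G^*+b$ outside $\Omega'$. Put $\eta=b/(3J_0)$, and choose $\nu$ so that (\ref{nu}) holds with error $\eta\xi$.

Consider any point $(\bs z^v)$. If $\bs z^v\in\Omega'$, take a nearest point of $\Omega$. Label $v$ by $A$ if its first coordinate is at most
$A$, and by $B$ otherwise. Label the remaining vertices arbitrarily. If both ends of an edge are in $\Omega'$, its term $I$ is at least the
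cost of the labelled edge minus $\xi$. Every other edge has $I\ge0$ and an end outside $\Omega'$. The excess $b=3\eta J_0$ of that end
covers the labelled costs of all three of its edges. Therefore, everywhere,
\[
L\ \ge\ L^*-\eta\xi\,(r+|E|)\ \ge\ L^*-3\eta\xi r .
\]

{\em Step 3: the market.} Enlarge $C$ so that $\Omega\subseteq[1/C,C]^N$. Choose a constant $\kappa$ for which the errors in Lemma
\ref{real} are at most $\eta\xi r$. Replace the weights and budgets of $\mathcal M(L,\kappa)$ by nearby positive rationals, keeping the
total money. By Lemma \ref{prices}(ii), all prices that the large buyer can induce are at least $1/\mathrm{poly}(r)$. So polynomially many
bits suffice to keep the change in demand within $\kappa^{N+1}$, as in change (a). Rounding her own weights changes $\Phi$ by a negligible
factor. By Lemma \ref{real}, her minimum loss satisfies
\[
|\Lambda-L^*|\le4\eta\xi r=\eta\omega\epsilon_0r/2 .
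\]
Finally, $\Phi(\frac12,1,\dots,1)$ is a known constant multiple of $r$. So, for a small enough constant $\delta_\sigma$, a
$(1+\delta_\sigma)$-approximation of her best-response payoff determines $\Lambda$ within $\eta\omega\epsilon_0r/4$. It therefore
determines $\mathrm{MC}$ within $\epsilon_0r$. \qed
\end{proof}

\section{The Linear Markets}\label{lin}
In the linear game of \cite{adsul}, true and reported tuples are non-negative, and buyer $i$ values a bundle at $\sum_ju_{ij}x_{ij}$.
She is sold only goods that maximize $s_{ij}/p_j$. Prices are unique but allocations need not be, so the game needs a rule to select an
allocation. The next result holds for every such rule.

\begin{theorem}\label{linear}
It is coNP-hard to decide whether a given profile is a NESP of a linear Fisher market game with non-negative tuples.
\end{theorem}
\begin{proof}
We reduce from {\sc Subset Sum}, with positive integers $w_1,\dots,w_r$ and target $w_0\ge1$. Put $W=\sum_{j=0}^rw_j$ and
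$\delta=1/(112W^2)$. For each $j=0,\dots,r$ there are two goods $g_j,h_j$ and two buyers. The {\em flexible} buyer has money $w_j$ and
reports weight $1$ on each of $g_j,h_j$. The other buyer has money $6w_j$ and reports only $h_j$. There is also a large buyer with money
$3W+4w_0$. She values $g_0$ at $w_0-\delta$, values $g_j$ at $w_j$ for $j\ge1$, and values nothing else.

Let $I\subseteq\{0,\dots,r\}$ satisfy $\sum_{j\in I}w_j=w_0$. Let $S_I$ be the profile in which the large buyer reports $7w_j$ on $g_j$
for $j\in I$, and $4w_j$ on $g_j$ for $j\notin I$. The prices of $(g_j,h_j)$ are then $(7w_j,7w_j)$ for $j\in I$, and $(4w_j,6w_j)$ for
$j\notin I$. The allocation is unique: the flexible buyer spends everything on $h_j$ in the first case, and on $g_j$ in the second. The
large buyer gets all of $g_j$ in the first case, and $\frac34$ of it in the second. With $P=(3W+w_0)/4$, her payoff is $P-\delta$ if
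$I=\{0\}$, and $P-\frac34\delta$ if $0\notin I$.

Let each of the other buyers truly value only the good that she buys in $S_{\{0\}}$. We show that $S_{\{0\}}$ is a NESP iff the instance
has no solution. A solution gives the large buyer a profitable deviation, so assume that there is none.

{\em The other buyers.} Such a buyer spends all her money $\mu$ on the only good $g$ that she values. Suppose that her deviation changes
the prices from $\bs p$ to $\bs p'$. She can gain only if $t=p'_g/p_g<1$. Let $J=\{j\ |\ p'_j\le tp_j\}$. Every rival who spent on $J$
before now spends only on $J$. If she now spends $b$ on $g$, it follows that $t\,p(J)\ge p'(J)\ge p(J)-\mu+b$. Since $p(J)\ge\mu$, we get
$b\le t\mu$, and she does not gain.

{\em The large buyer.} Suppose that after a deviation she spends $\beta_jw_j$ on $g_j$ and $h_j$ together, of which $b_jw_j$ goes to
$g_j$. If the flexible buyer spends everything on $g_j$, its price is $(1+b_j)w_j$. Otherwise $g_j$ costs at least as much as $h_j$, and
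so at least $(7+b_j)w_j/2$. Hence she gets at most $f(b_j)\le f(\beta_j)$ of $g_j$, where
\[
f(\beta)=\min\Big\{1,\ \max\Big\{\frac\beta{1+\beta},\frac{2\beta}{7+\beta}\Big\}\Big\}.
\]
Let $e(\beta)=(9+\beta)/16-f(\beta)$. On the intervals $[0,5]$, $[5,7]$ and $[7,\infty)$, it equals
\[
\frac{(\beta-3)^2}{16(1+\beta)},\qquad\frac{(7-\beta)(9-\beta)}{16(7+\beta)},\qquad\frac{\beta-7}{16}
\]
respectively, so $e\ge0$. Her payoff is at most $P-\sum_jw_je(\beta_j)-\delta f(\beta_0)$. It remains to show that
$\sum_jw_je(\beta_j)\ge\delta\,(1-f(\beta_0))$.

If $\beta_0\ge5$, this follows from $e(\beta_0)\ge(1-f(\beta_0))/8$. Otherwise $I=\{j\ |\ \beta_j\ge5\}$ does not contain $0$. Put
$\bar\beta_j=7$ for $j\in I$, and $\bar\beta_j=3$ for $j\notin I$. Then
$\sum_jw_j(\beta_j-\bar\beta_j)=4(w_0-\sum_{j\in I}w_j)$ is a non-zero integer. So $|\beta_j-\bar\beta_j|\ge1/W$ for some $j$, and the
formulas above give $e(\beta_j)\ge\delta$. \qed
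\end{proof}

\section{Conclusion}
Whether a Fisher market with strategic buyers must have a stable operating point depends on how readily its goods substitute for one
another. Up to elasticity two, with positive weights, every buyer solves a convex problem, and the NE exist and are described by
first-order conditions. At any larger finite elasticity, substitution along a chain of goods can give a buyer separated optima. Pure NE
can then disappear, and optimal manipulation is intractable. Linear markets regain existence through the symmetric equilibria of
\cite{adsul}, but their NE are hard to recognize.

Our market without a NE has many buyers and very unequal budgets. We do not know whether there is one with three buyers, or with equal
budgets. The constant $\delta_\sigma$ that we obtain is small, and the best approximation ratio for manipulation remains to be found. It
would also be interesting to study the game in which buyers may misreport their elasticities as well as their weights.

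\appendix
\section{Proofs}\label{proofs}
\noindent{\bf Proof of Lemma \ref{real}}

\medskip\noindent
We include change (b) from the start. Let $p_h=O(\kappa)$ be the price of the further good, with $p_h=0$ and $e=0$ if there is none. The
prices sum to $M$, so
\begin{equation}\label{z0}
M(1-z_0)=\sum_{j\ge1}c_jz_j+p_h .
\end{equation}
The passive buyer of term $k$ spends the fraction $a_{kj}z_j^{-\tau}/\sum_{l\ge0}a_{kl}z_l^{-\tau}$ of her money on good $j$. For her
target $j=j(k)$, this gives
\[
V_jD_{kj}=\frac{W_k\,z_j^{-\sigma}}{a_{k0}z_0^{-\tau}+\sum_{l\ge1}a_{kl}z_l^{-\tau}} .
\]
As $z_0\le1$, this lies between $z_0^\tau$ times the $k$-th term of $L$ and that term itself. If $j\ge1$ is another good with
$a_{kj}>0$, then $V_j\le\kappa V_{j(k)}$, and so $V_jD_{kj}=O(\kappa/z_j)$. The buyers of all the terms together have money $O(\kappa n)$.

(i) Let $\bs z\in[1/C,C]^n$. Then $z_0=1-O(\kappa)$ by (\ref{z0}). For $j\ge1$ we have $V_jD_j=O(1)$, and hence $D_j=O(\kappa)$. For good
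$0$ we have
\[
2M\big(D_0-\tfrac12\big)=M(1/z_0-1)+O(\kappa n)=\sum_{j\ge1}c_jz_j+O(\kappa n),
\]
and hence $D_0=\frac12+O(\kappa)$. So $\bs D<\one$, and $\bs z$ can be induced by Lemma \ref{prices}(i). The gradient of $\Phi$ at
$(\frac12,1,\dots,1)$ is $(2M,V_1,\dots,V_n)$. Taylor's theorem gives
\[
\Lambda=2M\big(D_0-\tfrac12\big)+\sum_{j\ge1}V_jD_j+O(\kappa n)\ \le\ L(\bs z)+e(\bs z)+O(\kappa n).
\]

(ii) We have $D_0\ge1/(2z_0)$, and $\Phi$ is concave. So at any prices that she can induce,
\[
\Lambda\ \ge\ 2M\big(D_0-\tfrac12\big)+\sum_{j\ge1}V_jD_j\ \ge\ M(1-z_0)+\sum_{j\ge1}V_jD_j\ \ge\ z_0^\tau\,\big(L(\bs z)+e(\bs z)\big).
\]
At a best response $\Lambda=O(n)$, by (i) with $\bs z=\one$. The third expression then shows that $1-z_0=O(\kappa)$. Hence
$L(\bs z)+e(\bs z)\le\Lambda+O(\kappa n)$.

Change (a) alters each $V_jD_j$ with $j\ge1$ by at most $\kappa$, and alters $MD_0$ by at most $\kappa n$. The error terms above absorb
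this. \qed

\bigskip
\noindent{\bf Proof of Lemma \ref{repl}}

\medskip\noindent
Call the non-passive buyers {\em active}. For an integer $R$, replace each passive buyer $k$ by $R$ strategic copies, each with money
$\mu=m_k/R$. Add $1/R$ to every entry of every true tuple, and denote the new tuples by $\bs u^R_i$. Suppose that this market has a NESP
$S^R$, with prices $\bs p^R$, for every $R$. Pass to a subsequence along which $\bs p^R\to\bs p$ and the reports of the active buyers
converge.

{\em The limit prices are positive.} For the tuple $\bs u_k^R$, one unit of utility costs
$Q_k^R(\bs p')=(\sum_ju^R_{kj}\,(p'_j)^{-\tau})^{-1/\tau}$ at prices $\bs p'$. If a copy of $k$ switches to the truth, she receives an optimal
bundle at prices that are at most $\bs p^R+\mu\one$, by Lemma \ref{prices}(iv). So her bundle $\bs x$ in $S^R$ satisfies
\begin{equation}\label{copy}
U_{\bs u_k^R}(\bs x)\ \ge\ \mu\big/Q_k^R(\bs p^R+\mu\one).
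\end{equation}
Sum this over the $R$ copies. The utility function is concave and homogeneous, and hence superadditive. So
$m_k/Q_k^R(\bs p^R+\mu\one)\le U_{\bs u_k^R}(\one)$, which is bounded. It follows that $p_j>0$ whenever $u_{kj}>0$. By hypothesis, this
covers every good.

{\em The copies become truthful.} Pick any copy of $k$ for each $R$. The vectors $\bs x/\mu$ cost $1$ at $\bs p^R$, so they are bounded. By
(\ref{copy}), each of their limit points is an optimal bundle for the tuple $\bs u_k$, with one unit of money, at prices $\bs p$. That bundle
is unique and is given by (\ref{demand}). The report of the copy is proportional to $(x_j(p^R_j)^\sigma)_j$, so it converges to $\bs u_k$.
The choice of copies was arbitrary, so the convergence is uniform over them. Hence the total demand of the copies converges to the demand
of the passive buyer $k$, locally uniformly on $(0,\infty)^n$.

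{\em The limit is a NE.} By the last paragraph, $\bs p$ clears the original market under the limit reports of the active buyers, and their
payoffs converge. Suppose that one of them has a profitable deviation in the original market. By continuity we may take it to be positive.
It then induces prices $\bs p'$ with $\bs D(\bs p')<\one$. For large $R$, her rivals' demand at $\bs p'$ under $S^R$ is also below $\one$. By
Lemma \ref{prices}(i) she can induce $\bs p'$ there, and for large $R$ this is profitable. But $S^R$ is a NESP. So the limit reports form a
pure NE of the original game, contrary to the hypothesis. \qed

\begin{thebibliography}{99}

\bibitem{adsul} \textsc{B. Adsul, Ch. Sobhan Babu, J. Garg, R. Mehta, and M. Sohoni}. Nash equilibria in Fisher market, \emph{SAGT},
2010. arXiv:1002.4832.

\bibitem{bk} \textsc{P. Berman and M. Karpinski}. On some tighter inapproximability results, \emph{ICALP}, 1999.

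\bibitem{branzei} \textsc{S. Br\^anzei, Y. Chen, X. Deng, A. Filos-Ratsikas, S. K. S. Frederiksen, and J. Zhang}. The Fisher market game:
equilibrium and welfare, \emph{AAAI}, 2014.

\bibitem{bgm} \textsc{S. Br\^anzei, V. Gkatzelis, and R. Mehta}. Nash social welfare approximation for strategic agents, \emph{EC}, 2017.
arXiv:1607.01569.

\bibitem{chen} \textsc{N. Chen, X. Deng, H. Zhang, and J. Zhang}. Incentive ratios of Fisher markets, \emph{ICALP}, 2012.

\bibitem{cpy} \textsc{X. Chen, D. Paparas, and M. Yannakakis}. The complexity of non-monotone markets, \emph{Journal of the ACM}, 64(3),
2017.

\bibitem{code} \textsc{B. Codenotti, B. McCune, S. Penumatcha, and K. Varadarajan}. Market equilibrium for CES exchange economies:
existence, multiplicity, and computation, \emph{FSTTCS}, 2005.

\bibitem{ct} \textsc{R. Cole and Y. Tao}. Large market games with near optimal efficiency, \emph{EC}, 2016.

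\bibitem{eisenberg} \textsc{E. Eisenberg}. Aggregation of utility functions, \emph{Management Science}, 7(4):337--350, 1961.

\bibitem{flz} \textsc{M. Feldman, K. Lai, and L. Zhang}. The proportional-share allocation market for computational resources,
\emph{IEEE Transactions on Parallel and Distributed Systems}, 20(8):1075--1088, 2009.

\bibitem{gls} \textsc{M. Gr\"otschel, L. Lov\'asz, and A. Schrijver}. Geometric Algorithms and Combinatorial Optimization,
\emph{Springer}, 1988.

\bibitem{hurwicz} \textsc{L. Hurwicz}. On informationally decentralized systems, in \emph{Decision and Organization}, North-Holland,
1972.

\bibitem{ms} \textsc{R. Mehta and M. Sohoni}. Exchange markets: strategy meets supply-awareness, \emph{WINE}, 2013.

\bibitem{rp} \textsc{D. J. Roberts and A. Postlewaite}. The incentives for price-taking behavior in large exchange economies,
\emph{Econometrica}, 44(1):115--127, 1976.

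\bibitem{rs} \textsc{J. Roberts and H. Sonnenschein}. On the foundations of the theory of monopolistic competition, \emph{Econometrica},
45(1):101--113, 1977.

\bibitem{ssg} \textsc{L. Shapley and M. Shubik}. Trade using one commodity as a means of payment, \emph{Journal of Political Economy},
85(5):937--968, 1977.

\end{thebibliography}
\end{document}
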